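# Optimization With Random Parity Constraints: From Worst-Case Codes to Almost Every Hash Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based methods estimate a partition function by solving MAP queries under random parity constraints. These queries are known to be hard to approximate when the constraints are designed by the reduction. We show that the same hardness, with the optimal exponent, holds for almost every system of short XORs. Fix a length $k\ge3$ and draw $\alpha n$ random XORs on $n$ variables, where $\alpha$ lies between $1/(k(k-1))$ and the satisfiability threshold. With high probability, MAP inference for fully factorized models under this very system is NP-hard to approximate within $n^{1-\varepsilon}$, under randomized reductions. Both ends of the density range are sharp. We also show that, under a non-uniform exponential time hypothesis, exact inference takes superpolynomial time for almost every member of every pairwise independent family of affine hash functions.

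## 1 INTRODUCTION

Normalizing a discrete graphical model requires a sum over exponentially many configurations. The WISH algorithm [9] replaces this sum with polynomially many optimization problems. Each one asks for the heaviest configuration satisfying a random system $Ax=b \bmod 2$, so the cost of the method is the cost of these constrained MAP queries.

Ermon, Gomes, Sabharwal and Selman [10, Theorem 2] observed that such queries contain maximum-likelihood decoding. They are therefore NP-hard to solve [3] and to approximate within any constant factor [1], even for models without interactions. The factor for decoding was recently raised to a fixed polynomial [17], and then to $n^{1-\varepsilon}$ by Song [22]. Exact decoding is also hard for suitably constructed sparse matrices [15], and for a constructed matrix that the solver may preprocess [5].

In all of these results the reduction builds $A$, whereas WISH samples it. Ermon et al. [10] also proposed sampling *short* XORs, which make the queries easier in experiments. Worst-case theorems leave open the existence of a solver that handles every factorized model for all but a few exceptional matrices. For random sparse codes, lower bounds are known against particular LP and SDP hierarchies [12].

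In this work we rule out such a solver. We strengthen the hardness theorem of [10] from a constant factor for some matrix to the factor $n^{1-\varepsilon}$ for **almost every** matrix in their short-XOR family, and for every right-hand side. We also determine the range of densities where this happens. For the XORs of length 4 used in [10], it is $1/12<\alpha<\alpha_4\approx0.977$. A second result gives a weaker, superpolynomial bound for **every** pairwise independent affine family, including the Toeplitz family.

The proofs go through minors of codes, whose role in decoding was developed by Kashyap [13]. We show that a random system of short XORs contains every bounded-degree system of size $n^{1-\varepsilon}$ as a minor, and that the minor can be found efficiently. Earlier work finds each *fixed* minor in random matrices with sparse columns [6, 11]. Ascoli et al. [2] prove, non-constructively, that a uniformly random binary matroid contains all minors of size $c\sqrt n$ for some $c>0$. Our routing step borrows from the embedding of graph minors in expanders [14] and from path selection by the local lemma [4]. The additional difficulty for codes is that unused equations cannot be deleted, and their linear combinations could constrain the embedded instance.

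In our reductions the model is chosen after the constraints. We make no claim about average-case hardness for a model fixed in advance.

## 2 PROBLEM STATEMENT

Linear algebra is over $\mathbb F_2$, and $|x|$ denotes Hamming weight. A **factorized model** on $\{0,1\}^n$ is a weight function

$$w(x)=e^{-E(x)},\qquad E(x)=\sum_{i=1}^n c_i\,[x_i\ne z_i],$$

with integer costs $c_i\ge0$ and a preferred configuration $z$. The constrained MAP problem is to compute

$$\mathrm{OPT}(A,b,w)=\min\{E(x):Ax=b\}.$$

A $\rho$-approximation returns a solution of energy at most $\rho\cdot\mathrm{OPT}$. As in [10], the factor thus refers to $\log w$.

Factor $n$ is achievable in polynomial time. Find the least $\tau\in\{0,c_1,\dots,c_n\}$ for which some solution agrees with $z$ wherever $c_i>\tau$. That solution has energy at most $n\tau$, while $\mathrm{OPT}\ge\tau$.

## 3 BACKGROUND

We write "whp" for "with probability $1-o(1)$", and take $n$ sufficiently large throughout.

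### 3.1 RANDOM SHORT XORS

Let $\mathcal A_k^{m\times n}$ be the set of $m\times n$ matrices with exactly $k$ ones per row. The short-XOR family of [10] draws $A$ uniformly from this set and $b$ uniformly from $\mathbb F_2^m$. The **Tanner graph** of a matrix has a variable node for each column, a check node for each row, and an edge for each nonzero entry.

**Proposition 1.** *Fix $k\ge3$ and $\alpha>0$. Draw $(A,b)$ as above with $m=\lfloor\alpha n\rfloor$.*

1. *[20] If $\alpha k(k-1)<1$, whp all components of the Tanner graph have size $O(\log n)$. If $\alpha k(k-1)>1$, whp some component contains $\Omega(n)$ variables.*
2. *[7, 19] There is a constant $\alpha_k$ such that $Ax=b$ is whp solvable if $\alpha<\alpha_k$, and whp unsolvable if $\alpha>\alpha_k$.*

A system with dependent rows is solvable for at most half of all $b$. Hence $A$ has full row rank whp when $\alpha<\alpha_k$.

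### 3.2 THE LOCAL LEMMA

**Proposition 2** ([16]). *Consider finitely many bad events, each determined by at most four of $s$ independent random choices. Suppose that, for each choice, the events depending on it have total probability at most $1/16$. Then repeatedly resampling the choices of an occurring event avoids all bad events after $O(s)$ expected resamplings.*

This is the Moser–Tardos theorem with weight $2\Pr[B]$ on each event $B$.

## 4 HARDNESS THROUGH CODE MINORS

Our main result is the following.

**Theorem 1.** *Fix $k\ge3$ and $\alpha>0$. Let $m=\lfloor\alpha n\rfloor$ and let $A$ be uniform in $\mathcal A_k^{m\times n}$.*

*(a) If $\alpha<1/(k(k-1))$, then whp the constrained MAP problem for $A$ is solvable in polynomial time, for all $b$ and all factorized $w$.*

*(b) Suppose $1/(k(k-1))<\alpha<\alpha_k$, and fix $0<\varepsilon<1/2$. There are a constant $C$, a randomized algorithm, and sets $\mathcal G_n$ with $\Pr[A\in\mathcal G_n]\to1$, with the following property. Given any $A\in\mathcal G_n$, any $b$, and any 3-CNF $\varphi$ of size at most $n^{1/C}$, the algorithm outputs in expected polynomial time a factorized model $w$ with costs in $\{0,1,n\}$ such that*

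$$\begin{aligned}\varphi\text{ satisfiable}&\ \Longrightarrow\ \mathrm{OPT}(A,b,w)\le n^{\varepsilon},\\ \varphi\text{ unsatisfiable}&\ \Longrightarrow\ \mathrm{OPT}(A,b,w)\ge n^{1-\varepsilon}.\end{aligned}$$

*(c) If $\alpha>\alpha_k$ and $b$ is uniform, then whp Gaussian elimination shows that the query is infeasible.*

Parts (a) and (c) follow from Proposition 1, using exhaustive search in each component for (a). They show that the range in (b) is sharp, and Section 2 shows that the exponent is optimal. To prove (b), we first construct hard codes of degree three and then locate them inside $\ker A$.

### 4.1 HARD CODES OF DEGREE THREE

For a linear code $\mathcal C$ with a distinguished coordinate $*$, define

$$\mu(\mathcal C)=\min\{|x|:x\in\mathcal C,\ x_*=1\},$$

with $\min\emptyset=\infty$. We use Song's theorem in the following homogeneous form. The Appendix contains a proof for completeness.

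**Proposition 3** ([22]). *For every $\delta>0$, a 3-CNF $\varphi$ can be mapped in polynomial time to a code $\mathcal C$ of some length $N\ge2$ such that $\mu(\mathcal C)\le N^\delta$ if $\varphi$ is satisfiable, and $\mu(\mathcal C)\ge N^{1-\delta}$ otherwise.*

Call a matrix **subcubic** if every node of its Tanner graph has degree 1, 2 or 3. Directly splitting dense checks into short ones could square the size and halve the exponent. We avoid this by first taking a tensor power, an operation usually used to amplify gaps [8].

**Lemma 1.** *For every $0<\eta<1/2$ there is a constant $C$ with the following property. Given a sufficiently large $s$ and a 3-CNF $\varphi$ of size at most $s^{1/C}$, one can construct in time $\mathrm{poly}(s)$ a subcubic $H$ with at most $s$ Tanner nodes, such that $\mu(\ker H)\le s^\eta$ if $\varphi$ is satisfiable and $\mu(\ker H)\ge s^{1-\eta}$ otherwise.*

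*Proof.* Apply Proposition 3 with $\delta=\eta/5$, choosing $C$ so that $N\le s^\delta$. Let $t$ be the largest integer with $N^t\le s^{1-\eta/2}$. The code $\mathcal C^{\otimes t}$ consists of the arrays on $[N]^t$ whose axis-parallel lines all lie in $\mathcal C$. Its distinguished coordinate is $(*,\dots,*)$.

The quantity $\mu$ is multiplicative. Indeed, if a word of $\mathcal C\otimes\mathcal C'$ has a one at $(*,*)$, then column $*$ has at least $\mu(\mathcal C)$ ones. Each row through these ones has weight at least $\mu(\mathcal C')$. A product of two optimal words attains the bound.

The code $\mathcal C^{\otimes t}$ is defined by checks of length at most $N$, with each variable in at most $tN$ checks. Discard empty checks. Replace a variable of degree $d$ by a chain of $d+2$ copies joined by equality checks, and give each occurrence its own copy. Replace each original check $u_1+\dots+u_d=0$ by

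$$p_1=u_1,\qquad p_i=p_{i-1}+u_i\quad(2\le i\le d),\qquad p_d=0,$$

with new variables $p_i$. Distinguish one copy of the distinguished coordinate.

The resulting matrix $H$ is subcubic and has $O(tN^{t+1})\le s$ nodes. Each codeword extends uniquely to a word of $\ker H$. Its weight grows by a factor between $1$ and $4tN^2$, since each original variable affects at most that many new ones. In the satisfiable case,

$$\mu(\ker H)\le4tN^{2+\delta t}\le4t\,s^{3\delta}\le s^\eta .$$

Otherwise $\mu(\ker H)\ge N^{t(1-\delta)}\ge s^{1-\eta/2-2\delta}\ge s^{1-\eta}$. □

### 4.2 FROM MINORS TO MODELS

**Definition 1.** For disjoint $I,P\subseteq[n]$, the **minor** of $\ker A$ at $(I,P)$ is the code

$$\{x|_I:Ax=0,\ x|_P=0\}.$$

Suppose $\mathcal C$ is this minor, $Ax^0=b$, and $E'$ is a factorized energy on $\mathbb F_2^I$. Define

$$E(x)=E'\big((x+x^0)|_I\big)+n\sum_{i\in P}[x_i\ne x_i^0].$$

This is the energy of a factorized model $w$. As $x$ ranges over the solutions, $x+x^0$ ranges over $\ker A$. Therefore

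$$\min\{\mathrm{OPT}(A,b,w),\,n\}=\min\Big\{\min_{u\in\mathcal C}E'(u),\,n\Big\}.\tag{1}$$

The remaining ingredient is proved in Section 5.

**Theorem 2.** *Fix $k\ge3$, $1/(k(k-1))<\alpha<\alpha_k$ and $0<\theta<1/3$. Whp, a uniform $A\in\mathcal A_k^{\lfloor\alpha n\rfloor\times n}$ has full row rank and the following property. For every subcubic $H$ with at most $n^{1-3\theta}$ Tanner nodes, $\ker H$ is a minor of $\ker A$, and the minor can be found in expected polynomial time.*

*Proof of Theorem 1(b).* Let $\mathcal G_n$ be the set of matrices given by Theorem 2 with $\theta=\varepsilon/9$. Construct $H$ by Lemma 1 with $\eta=\varepsilon/3$ and $s=\lfloor n^{1-\varepsilon/3}\rfloor$, and find $\ker H$ as a minor. Full row rank lets us solve $Ax^0=b$. Take

$$E'(u)=n[u_*\ne1]+\sum_{i\ne *}[u_i\ne0].$$

The right side of (1) is then $\min\{\mu(\ker H)-1,n\}$. This is at most $n^\varepsilon$ in the satisfiable case and at least $s^{1-\eta}-1\ge n^{1-\varepsilon}$ otherwise. □

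**Corollary 1.** *Let $k,\alpha,\varepsilon$ be as in Theorem 1(b). Suppose that, on a fraction of the pairs $(A,b)$ bounded away from zero, a polynomial-time algorithm is an $n^{1-\varepsilon}$-approximation for all factorized models. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Sample $(A,b)$ and run the reduction with parameter $\varepsilon/3$ and a polynomial time limit. Verify the minor by Gaussian elimination. Accept if the algorithm returns a feasible configuration of energy below $n^{1-\varepsilon/3}$. This happens with constant probability for satisfiable formulas, and never for unsatisfiable ones. □

## 5 EMBEDDING INTO SHORT XORS

We now prove Theorem 2. Let $G$ be the Tanner graph of $A$, and put $\lambda=\alpha k(k-1)>1$. The condition $\alpha<\alpha_k$ will make the unused equations harmless. The condition $\lambda>1$ will supply the paths along which we embed $H$.

### 5.1 CONTROLLING THE UNUSED EQUATIONS

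We identify a set of rows with its indicator vector $y$.

**Lemma 2.** *There is a constant $C_0$ such that whp every $y$ satisfies $|y|\le C_0\,|A^{\top}y|\log n$. In particular, $A$ has full row rank.*

*Proof.* Choose $\alpha'\in(\alpha,\alpha_k)$. Generate a random matrix $A'$ with $m'=\lfloor\alpha'n\rfloor$ rows, and obtain $A$ by keeping a uniformly random set of $m$ rows. Whp $A'$ has independent rows. Fix such an $A'$.

The map $y\mapsto A'^{\top}y$ is injective. Thus no nonempty row set sums to zero, and at most $n^j$ row sets have a sum of weight $j$. A set $y$ is kept with probability at most $(m/m')^{|y|}$. For a suitable $C_0$, this is at most $n^{-2j}$ whenever $|y|>C_0j\log n$. The probability of keeping any violating set is at most $\sum_{j\ge1}n^{-j}=o(1)$. □

Let $h$ be the least integer with $2^h>C_0\log n$, and set $D=4h+4=O(\log\log n)$.

**Definition 2.** A **copy** of $H$ is a subgraph $T\subseteq G$ that is a subdivision of the Tanner graph of $H$, with variables placed on variables and checks on checks. It is **isolated** if no non-backtracking walk of length between $1$ and $D$ starts at a node of $T$, has its first edge outside $T$, and ends at a node of $T$.

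**Lemma 3.** *If $A$ satisfies Lemma 2 and $T$ is an isolated copy of a subcubic $H$, then $T$ exhibits $\ker H$ as a minor of $\ker A$.*

*Proof.* Let $R$ be the set of checks in $T$, and let $U$ be the set of all variables occurring in them. We claim that the rows outside $R$, restricted to the columns outside $U$, are linearly independent.

Otherwise there is a nonempty row set $y$, disjoint from $R$, whose sum has support $B\subseteq U$. By Lemma 2, $B$ is nonempty. For each $v\in B$ choose a check $r\in y$ containing $v$. If $v\in T$, start a walk with $(v,r)$. If $v\notin T$, start it with $(r_0,v,r)$, where $r_0\in R$ contains $v$. In both cases the walk is non-backtracking and its first edge is outside $T$.

Extend each walk $h$ times as follows. From the current check, move to any variable $u$ other than the one just left. There are $k-1\ge2$ choices. We have $u\notin U$, since otherwise the walk would return to $T$ at $u$ or one step later. Hence $u$ occurs in an even number of checks of $y$, and we can continue to another one.

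This produces at least $2^h|B|$ distinct non-backtracking walks of length at most $D/2$, all ending in $y$. Suppose two have the same endpoint, and remove their longest common final segment. If one of them becomes trivial, the other violates isolation. If neither does, one followed by the reverse of the other violates isolation. So all endpoints are distinct, and

$$|y|\ge2^h|B|>C_0|B|\log n.$$

This contradicts Lemma 2 and proves the claim.

By the claim, every assignment to $U$ satisfying the homogeneous checks in $R$ extends to a word of $\ker A$. Let $P$ be the set of variables of $U$ outside $T$, and fix them to zero. Isolation implies that $T$ is an induced subgraph, so each check of $T$ now involves exactly its neighbors in $T$. The subdividing checks force equality along each path, and the other checks impose the equations of $H$. If $I$ is the set of positions of the variables of $H$, the minor at $(I,P)$ is therefore $\ker H$. □

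### 5.2 SHORT PATHS AND JUNCTIONS

Choose $\alpha_0<\alpha$ so close to $\alpha$ that $\lambda_0=\alpha_0k(k-1)$ satisfies $\lambda_0^{1+\theta}>\lambda$. Let $G_0$ be the Tanner graph of the first $\lfloor\alpha_0n\rfloor$ rows, and call the other rows **reserved**. Let $X$ be the largest set of variables lying in one component of $G_0$. By Proposition 1, $|X|=\Omega(n)$ whp.

Put $\ell=\lfloor(1+\theta)\log_\lambda n\rfloor$. Two variables are **close** if a path of $G_0$ with at most $\ell$ checks joins them. The next lemma is the usual estimate of typical distances in a giant component.

**Lemma 4.** *Whp, all but $o(n^2)$ pairs in $X\times X$ are close.*

*Proof.* Choose $1<\beta<\lambda_0$ with $\beta^{1+\theta}>\lambda$, and a large constant $M$. Fix two variables $u,v$.

Run breadth-first search from $u$. Each step exposes all rows meeting the current frontier $F$. Stop when $F$ is empty or $|F|\ge\sqrt n\log n$. All degrees are at most $\log n$ whp, in which case $O(\log n)$ steps reveal only $n^{1/2+o(1)}$ nodes. We abandon the search if more than $n^{2/3}$ nodes are revealed.

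At every step, the unexposed rows are independent uniform $k$-subsets of the unprocessed variables. Such a row contains a given new variable and meets $F$ with probability $(1+o(1))k(k-1)|F|/n^2$. The next frontier therefore has expected size $(\lambda_0+o(1))|F|$. Resampling one row changes this size by at most $k$, and changes it at all with probability $O(|F|/n)$. By the Efron–Stein inequality, the variance is $O(|F|)$.

By Chebyshev's inequality, the frontier fails to grow by a factor $\beta$ with probability $O(1/|F|)$. Once $|F|\ge M$, these failure probabilities sum to $O(1/M)$. While $1\le|F|<M$, the search dies in the next step with probability bounded below in terms of $M$. It therefore stays in this range for the first $\lceil\log\log n\rceil$ steps with probability $o(1)$.

Thus, except with probability $O(1/M)+o(1)$, either $u\notin X$ or the search reaches a frontier of size at least $\sqrt n\log n$ within $(1/2+o(1))\log_\beta n$ steps.

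Now search from $v$ in the same way, stopping if the two searches meet. The same estimates apply. If we obtain two disjoint large frontiers, each of the $\Omega(n)$ unexposed rows meets both with probability $\Omega(\log^2n/n)$, so whp some row does. In either case the connecting path has at most $(1+o(1))\log_\beta n\le\ell$ checks.

Letting $M\to\infty$ shows that $u,v$ lie in $X$ without being close with probability $o(1)$. Markov's inequality finishes the proof. □

A **junction** is a tree formed by a center and three numbered paths from it, called **arms**. All its checks are reserved, and each arm ends at a variable of $X$, called a **port**. In a *check junction*, the center is a check and each arm has one edge. In a *variable junction*, the center is a variable and each arm has two edges.

**Lemma 5.** *Whp, for each of the two types, one can find $\Omega(n)$ pairwise disjoint junctions in polynomial time.*

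*Proof.* Condition on $G_0$ with $|X|=\Omega(n)$, and consider the Tanner graph of the $\Theta(n)$ reserved rows. With probability $\Omega(1)$, a given check has all its variables in $X$ and shares none with another reserved check. With probability $\Omega(1)$, the component of a given variable consists of exactly three checks through it, otherwise disjoint, with all their other variables in $X$.

The expected number of components containing a junction of a given type is therefore $\Omega(n)$. Changing one row changes this number by $O(k)$, so it is concentrated by the bounded differences inequality. Take one junction from each such component. □

The last lemma bounds the chance that paths interfere with each other.

**Lemma 6.** *Let $j\le4$ and $L=O(\log n)$. The expected number of $j$-tuples of nodes lying in a connected subgraph of $G$ with at most $L$ checks is at most $n\lambda^L(\log n)^{O(1)}$. If the subgraph must also contain a cycle, the bound is $\lambda^L(\log n)^{O(1)}$.*

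*Proof.* Mark the nodes of the tuple. After deleting edges and pruning, the subgraph is a tree in the first case and unicyclic in the second, and all its leaves are marked. It has $O(\log n)$ nodes, of which only $O(1)$ have degree other than two. Hence there are $(\log n)^{O(1)}$ marked shapes.

Consider a shape with $v$ variables and $e\le L$ checks of degrees $d_1,\dots,d_e$. With $(a)_d$ denoting a falling factorial, its expected number of embeddings is at most

$$n^vm^e\prod_{i=1}^e\frac{(k)_{d_i}}{(n)_{d_i}}=O\!\left(n^{\,v+e-\sum_i d_i}\,\lambda^e\right).$$

The exponent of $n$ is the number of nodes minus the number of edges. It equals $1$ for a tree and $0$ for a unicyclic graph. □

Since $\lambda^\ell\le n^{1+\theta}$ and $\lambda^D=n^{o(1)}$, Markov's inequality gives the following bounds whp. They do not depend on $H$.

| Tuples | Contained in a connected subgraph with | Number at most |
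|---|---|---|
| pairs | a cycle and at most $\ell+2+2D$ checks | $n^{1+\theta+o(1)}$ |
| triples | a cycle and at most $2\ell+4+2D$ checks | $n^{2+2\theta+o(1)}$ |
| quadruples | at most $2\ell+4+2D$ checks | $n^{3+2\theta+o(1)}$ |

### 5.3 FINDING AN ISOLATED COPY

*Proof of Theorem 2.* Fix $A$ satisfying Lemmas 2, 4 and 5 and the bounds in the table. Fix a shortest path in $G_0$ for every close pair.

For each node of the Tanner graph of $H$, independently choose a uniform junction of the same type from the families of Lemma 5. Assign distinct arm numbers to the edges at that node. An edge $e$ of $H$ then determines two ports. If they are distinct and close, the **wire** $W_e$ is the walk along the first arm, the fixed path, and the second arm. It has at most $\ell+2$ checks. It is non-backtracking, because the arms use reserved checks and the middle path does not.

We define three kinds of bad events. The last two apply only when the wires involved exist.

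1. For an edge $e$: its ports are equal or are not close.
2. For equal or adjacent edges $e,e'$: the nodes within distance $D$ of $W_e\cup W_{e'}$ induce a subgraph of $G$ containing a cycle.
3. For edges $e,e'$ with no common endpoint: $W_e$ and $W_{e'}$ are within distance $D$.

Each center and each port is uniform on a set of $\Omega(n)$ nodes. By Lemma 4, an event of the first kind has probability $o(1)$.

In an event of the second kind, $W_e\cup W_{e'}$ extends to a connected subgraph containing a cycle by adding at most $2D$ nodes. If it has no cycle itself, grow a breadth-first forest from it to depth $D$, and add one non-tree edge together with the two forest paths to its ends. The centers involved thus form a pair or triple counted in the table. In an event of the third kind, the four centers form a quadruple counted in the table. Every event of the last two kinds therefore has probability at most $n^{-1+2\theta+o(1)}$.

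Each junction choice affects $O(1)$ events of the first two kinds and $O(n^{1-3\theta})$ events of the third. Their total probability is $o(1)$. By Proposition 2, we can avoid all bad events in expected polynomial time.

Each wire is now a non-backtracking walk in a forest, and hence a path. Wires of adjacent edges lie in a common forest and leave their center along different arms, so they meet only there. All other pairs of wires are disjoint. Their union $T$ is thus a copy of $H$.

Finally, consider a non-backtracking walk of length between $1$ and $D$ from $W_e$ to $W_{e'}$. As no event of the third kind occurs, $e$ and $e'$ are equal or adjacent. The walk then lies in the forest guaranteed by the second kind, so it is the unique path between its ends in that forest. This path lies in the connected subgraph $W_e\cup W_{e'}$, so its first edge is in $T$. Hence $T$ is isolated, and Lemma 3 gives the minor. □

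## 6 PAIRWISE INDEPENDENT HASHING

The two-sided guarantee of WISH [9] uses **pairwise independent** families, in which the hash values of any two distinct inputs are independent and uniform. One could hope for such a family whose algebraic structure makes the queries easy. We show that no affine family has this property, under a stronger complexity assumption.

We use the non-uniform exponential time hypothesis in this form: for some $\delta>0$ and all large $N$, satisfiability of 3-CNFs with $N$ clauses requires circuits of size $2^{\delta N}$.

**Theorem 3.** *For every $\gamma>0$ there is $c>0$ with the following property. Let $n^\gamma\le m\le n-n^\gamma$, and draw $x\mapsto Ax+b$ from any pairwise independent family of affine maps $\mathbb F_2^n\to\mathbb F_2^m$. Whp, $A$ has full row rank and every binary linear code of length at most $c\log^2n$ is a minor of $\ker A$.*

*Under the hypothesis above, for each such $A$ and every $b$, any circuit computing $\mathrm{OPT}(A,b,w)$ for all factorized $w$ with costs in $\{0,1,n\}$ has size $n^{\Omega(\log n/\log\log n)}$. The circuit may depend on $A$ and $b$.*

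Call a list of vectors **$\sigma$-biased** if every nontrivial character has average at most $\sigma$ in absolute value on the list. This property passes to quotient spaces.

**Lemma 7.** *Let $r$ be large, and let $V$ have dimension $d\in[\sqrt r,2r]$. Let $W\subseteq V$ be a subspace of dimension $t\le(\log_2r)^2$, and put $g=\lceil d/\log_2r\rceil$. For every $v\in W$, any $r^{-4}$-biased list in $V$ has $2g$ members whose sum is $v$ and none of whose proper nonempty subsums lies in $W$.*

*Proof.* Write $\sigma=r^{-4}$ and sample $2g$ members independently. By Fourier inversion, a sum of at least $g$ samples takes each value with probability within $\sigma^g\le2^{-4d}$ of $2^{-d}$. Likewise, a sum of $i$ samples lies in $W$ with probability at most $2^{t-d}+\sigma^i$.

The total equals $v$ with probability at least $2^{-d-1}$. If it does and a proper nonempty subsum lies in $W$, then so does the complementary subsum. One of the two has at most $g$ terms. The probability of this combination is at most

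$$2^{1-d}\sum_{i=1}^g\binom{2g}{i}\big(2^{t-d}+\sigma^i\big)\le2^{1-d}\big(2^{2g+t-d}+(1+\sigma)^{2g}-1\big)=o(2^{-d}).$$

So a suitable sample exists. Its members are distinct, since a repeated pair would sum to zero. □

*Proof of Theorem 3.* Pairwise independence makes $Ax$ uniform for every $x\ne0$. Hence $\mathbb E(-1)^{y^\top Ax}=0$ whenever $x,y\ne0$, so $A^\top y$ is uniform for every $y\ne0$. In particular, $A$ has full row rank except with probability $2^{m-n}$.

Let $r=\lfloor n^{\gamma/10}\rfloor$, and let $V$ be the quotient of $\mathbb F_2^m$ by the first $m-r$ columns. Its characters correspond to the vectors $y$ annihilating those columns. Thus $\mathbb E|V|\le1+2^r$, and whp $r\le\dim V\le2r$. At least $r^{10}$ columns remain. By Hoeffding's inequality, the expected number of nontrivial characters with bias above $r^{-4}$ on them is at most $2^{r+1}e^{-r^2/2}$. So whp they form an $r^{-4}$-biased list in $V$.

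Let the target code have length $L\le(\log_2r)^2/12$. Identify the columns of a parity-check matrix for it with vectors $v_1,\dots,v_L$ in a subspace $W\subseteq V$ of dimension at most $L$. For each $v_i$ in turn, apply Lemma 7. Retain one of the resulting columns and take the quotient by the other $2g-1$.

By the subsum condition, $W$ injects into the new quotient, where the retained column equals $v_i$. No column is used twice, because previously used columns lie in the image of $W$. Each step multiplies the dimension by at least $1-3/\log_2r$. The dimension therefore stays at least

$$r\,(1-3/\log_2r)^L\ge\sqrt r,$$

so the lemma applies throughout. Let $I$ be the set of retained columns, and let $P$ be the set of columns neither retained nor factored out. The minor at $(I,P)$ is the target code.

For the lower bound we use Valiant's universal circuit [23], which has size $O(N\log N)$ and simulates any circuit of size $O(N)$ by a setting of control bits computable in polynomial time. Encoding its gates by clauses gives a fixed 3-CNF $\Phi_N$ of size $O(N\log N)$. Every 3-CNF with $N$ clauses is equisatisfiable with $\Phi_N$ under a suitable setting of the control variables.

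Form a code whose coordinates are $*$, the variables of $\Phi_N$, and one indicator for each satisfying local assignment of each clause. For each clause, require that its indicators sum to coordinate $*$. Also require that each of its variables equals the sum of the indicators setting that variable to true.

Use cost $n$ to fix $*$ to one and the control variables to their setting, and charge one for each nonzero indicator. Below energy $n$, each clause has an odd number of nonzero indicators. The minimum energy therefore equals the number of clauses exactly when the restricted formula is satisfiable.

This code has length $O(N\log N)$ and does not depend on the input formula. It is a minor of $\ker A$ for some $N=\Theta(\log^2n/\log\log n)$. By (1), a circuit of size $S$ for $\mathrm{OPT}$ yields one of size $S+\mathrm{poly}(n)$ for satisfiability. Hence $S\ge2^{\Omega(N)}=n^{\Omega(\log n/\log\log n)}$. □

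## 7 CONCLUSIONS

We showed that the hardness of MAP inference under parity constraints does not depend on exceptional matrices. Between the appearance of a giant component and the satisfiability threshold, almost every system of XORs of a fixed length $k\ge3$ has the same inapproximability exponent as the worst dense system. For arbitrary pairwise independent affine families we obtained a superpolynomial lower bound under a stronger assumption. We leave open whether that bound can be raised to NP-hardness, and what can be proved when the model is fixed before the constraints are drawn.

## APPENDIX: PROOF OF PROPOSITION 3

The result is due to Song [22], and we claim no novelty for it. The argument below combines the power-sum tables of [17] with the Parvaresh–Vardy encoding [18], as used in [24].

Write $\varphi$ as a system of quadratic equations $\sum_{0\le i,j\le d}c_{ij}a_ia_j=0$ in $a_1,\dots,a_d\in\mathbb F_2$, with $a_0=1$. By padding, $d$ may be assumed large. Fix an integer $s$, and put $h=d^s$ and $K=h^s$. Let $q$ be a power of two in $[2hsd,4hsd)$. Construct a field $\mathbb F_q(\xi)$ of degree $d$ over $\mathbb F_q$, which takes deterministic polynomial time [21].

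By Lagrange interpolation, there are coefficients $\kappa_p$ such that $f(\xi)=\sum_{p\in\mathbb F_q}\kappa_pf(p)$ whenever $\deg f<q$. For $J\in\{0,\dots,2h-1\}^s$, let $\nu(J)=\sum_{t=0}^{s-1}J_th^t$. Every integer in $[0,2K)$ has this form.

**The code.** The coordinates are $x_*$ and bits $x^{ij}_{p,v}$, for $0\le i,j\le d$, $p\in\mathbb F_q$ and $v\in\mathbb F_q^s$. Require that

$$\sum_{p,v}x^{ij}_{p,v}\,\kappa_p\,v^J$$

depend on $J$ only through $\nu(J)$, and call its value $y^{ij}_{\nu(J)}$. Require $y_0^{00}=x_*$. For all $\nu<K$, require

$$y^{ij}_{2\nu}=(y^{ij}_\nu)^2,\qquad y^{0j}_{\nu+1}=\sum_{i=1}^d\xi^{i-1}y^{ij}_\nu,\qquad y^{ij}_\nu=y^{ji}_\nu,\qquad\sum_{i,j}c_{ij}y^{ij}_\nu=0,\tag{2}$$

the last for each quadratic equation. All these conditions are $\mathbb F_2$-linear.

**Completeness.** Given a solution $a$, put $\omega=\sum_{i\ge1}a_i\xi^{i-1}$. For $0\le t<s$, let $f_t\in\mathbb F_q[X]$ have degree below $d$ and satisfy $f_t(\xi)=\omega^{h^t}$. Set $x_*=1$ and

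$$x^{ij}_{p,v}=a_ia_j\,[v=(f_0(p),\dots,f_{s-1}(p))].$$

Each product $\prod_t f_t^{J_t}$ has degree below $q$, so $y^{ij}_\nu=a_ia_j\omega^\nu$. All conditions hold, and the weight is at most $1+(d+1)^2q$.

**Soundness.** Suppose a codeword has $x_*=1$ and weight below $K$. By counting monomials, some nonzero polynomial $Q$ over $\mathbb F_q$, in $s$ variables and with individual degrees below $h$, vanishes at every $v$ occurring in its support. Then $R(Z)=Q(Z,Z^h,\dots,Z^{h^{s-1}})$ is nonzero and has degree below $K$.

Define linear functionals over the algebraic closure $\overline{\mathbb F}_q$ by $L_{ij}(Z^\nu)=y^{ij}_\nu$ for $\nu<2K$. The vanishing of $Q$ gives $L_{ij}(RZ^\nu)=0$ for $\nu<K$. Evaluating on remainders modulo $R$, we obtain functionals on $\overline{\mathbb F}_q[Z]/(R)$. By (2), they satisfy

$$L_{ij}(g^2)=L_{ij}(g)^2,\qquad L_{0j}(Zg)=\sum_{i=1}^d\xi^{i-1}L_{ij}(g).$$

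In particular, they vanish on nilpotents and take values in $\mathbb F_2$ on idempotents.

The primitive idempotents $e_\omega$, indexed by the roots $\omega$ of $R$, sum to one. Since $L_{00}(1)=1$, some root has $L_{00}(e_\omega)=1$. Put $a_{ij}=L_{ij}(e_\omega)\in\mathbb F_2$. As $(Z-\omega)e_\omega$ is nilpotent,

$$\omega\,a_{0j}=\sum_{i=1}^d\xi^{i-1}a_{ij}.$$

The case $j=0$ gives $\omega=\sum_{i\ge1}\xi^{i-1}a_{i0}$. Comparing coefficients and using symmetry gives $a_{ij}=a_{i0}a_{j0}$. By the last condition in (2), the bits $a_{i0}$ solve the quadratic system.

**Parameters.** The code has length $N=\Theta(d^{(s+1)^2+2})$. We have $\mu=O(d^{s+3})$ in the satisfiable case and $\mu\ge d^{s^2}$ otherwise. Taking $s$ large in terms of $\delta$, and then $d$ large, proves the proposition. □
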